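# Deep ReQU Neural Networks Are More Expressive than ReLU Networks beyond Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with the rectified quadratic unit (ReQU) are used in place of ReLU networks when a loss involves derivatives, as in non-crossing quantile regression. Their risk bounds rest on a pseudo dimension bound from 1998 that contains a term quadratic in the depth, absent for ReLU. It has been open whether this term can be removed. We show that it cannot. Among fully connected networks of width $W$ and depth $D\le W^{O(1)}$, the ratio of the VC dimensions of the ReQU and ReLU classes tends to infinity if and only if $D/\log W\to\infty$. In an initial range of depths above this threshold, the quadratic bound is attained up to the factor $\log(D/\log W)$. Above the same threshold, ReQU networks approximate $C^s$ functions at a rate that no ReLU network of the same shape attains. The separation extends to every continuous piecewise polynomial activation that is neither piecewise linear nor a polynomial. The proof uses a multiplicative form of bit extraction that reads $\omega(\log W)$ bits per layer from a single weight.

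## 1. Introduction

Let a response $Y$ and a predictor $X\in[0,1]^d$ be linked by the nonseparable model
$$Y=f_0(X,U),\tag{1.1}$$
where $U$ is uniform on $(0,1)$ and independent of $X$, and $f_0$ is increasing in $U$. Then $f_0(x,\tau)$ is the conditional $\tau$-quantile of $Y$. Shen, Jiao, Lin, Horowitz and Huang (2022), hereafter SJLHH, estimate $f_0$ by a neural network and discourage quantile crossing by penalizing $\partial f/\partial\tau$. Since this requires a differentiable network, they replace the ReLU activation $\sigma_1(x)=\max\{x,0\}$ by the ReQU activation $\sigma_2=\sigma_1^2$.

Their analysis suggests that the replacement has both a cost and a benefit. The cost is an extra power of the depth in their pseudo dimension bound, which enters their convergence rate. The benefit is that ReQU networks represent polynomials exactly, and in that sense have more approximation power. We ask whether either effect is real when the two activations are compared at the same width and depth.

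For networks with $S$ parameters and depth $D$, the known bounds on the largest possible VC dimension are
$$
\begin{aligned}
SD\log(S/D)&\lesssim \mathrm{VCdim}\lesssim SD\log S &&\text{(piecewise linear)},\\
SD\log(S/D)&\lesssim \mathrm{VCdim}\lesssim SD\log S+SD^2 &&\text{(piecewise polynomial)}.
\end{aligned}\tag{1.2}
$$
The second upper bound is due to Bartlett, Maiorov and Meir (1998), and the other bounds to Bartlett, Harvey, Liaw and Mehrabian (2019). The latter authors leave the gap in the second line open, and remark that closing it needs a technique different from their bit extraction. The quadratic term is still carried in current work, for example by Tepakbong et al. (2026) and Ni et al. (2026). We know of no published lower bound for a fixed piecewise polynomial activation that exceeds the piecewise linear upper bound.

The same gap appears in approximation theory. Shen, Yang and Zhang (2022) show that ReLU networks approximate Lipschitz functions of $p$ variables at the rate $(W^2D^2\log W)^{-1/p}$, which is optimal when $D\le W^{O(1)}$. The ReQU constructions of Li, Tang and Yu (2020) and of SJLHH go through polynomials and do not improve on this rate.

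This paper makes four contributions.

1. We prove that ReQU networks violate every bound of the form $C\,SD\log S$. For polynomially bounded depth, their VC dimension exceeds that of ReLU networks by a diverging factor exactly when $D/\log W\to\infty$.

2. We approximate $C^s$ functions and their derivatives by ReQU networks. Under the same condition, the uniform error is of smaller order than the lower bound for ReLU networks.

3. We determine the order of the logarithm of the maximal number of oscillations of a ReQU network, in an initial range of depths above $\log W$. It is $D^2/\log(D/\log W)$.

4. For model (1.1), we show that the larger capacity persists under the non-crossing constraint and is reflected in the minimax risk.

The construction builds on earlier ideas. Storing many bits in one weight goes back to Bartlett, Maiorov and Meir (1998). The polynomial $\sum_a X^aY^{a^2}$ was used by Koiran, Portier, Tavenas and Thomassé (2015) in their $\tau$-conjecture for Newton polygons. Frijio (2026) disproved that conjecture by writing a signed version of this polynomial as a short sum of products. He credits related constructions and methods to Claude (2026), Gerko (2026) and OpenAI (2026). Our Lemma 1 is his separation identity, and our Lemma 2 follows his graph reduction with different parameters. We prove both in full. The new step is Lemma 3, which uses such a representation repeatedly inside a neural network while paying for its high degree only once.

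Section 2 fixes notation and Section 3 states the main results. Sections 4 and 5 treat the stochastic error and the approximation error. Section 6 describes what remains open. All proofs are in Appendix A, and the cited results that they use are in Appendix B.

## 2. ReQU activated neural networks

Fix the input dimension $p$; in model (1.1), $p=d+1$. For an activation $\sigma$, let $\mathcal F^\sigma(W,D)$ be the class of functions
$$\mathcal L_D\circ\sigma\circ\mathcal L_{D-1}\circ\cdots\circ\sigma\circ\mathcal L_0:\mathbb R^p\to\mathbb R,$$
where the $\mathcal L_i$ are affine and each of the $D$ hidden layers has at most $W$ neurons. The weights are arbitrary real numbers, as in (1.2) and in SJLHH. For $D\ge2$ the size is $S\asymp W^2D$.

We write $\mathrm{VCdim}(\mathcal F)$ for the VC dimension of the sets $\{f>0\}$, $f\in\mathcal F$, and $\mathrm{Pdim}(\mathcal F)\ge\mathrm{VCdim}(\mathcal F)$ for the pseudo dimension. For an integer $s\ge1$, put
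$$\|f\|_{C^s}=\sum_{|\alpha|\le s}\|\partial^\alpha f\|_\infty,\qquad \mathrm{Err}_s(\mathcal F)=\sup_{\|f\|_{C^s}\le1}\ \inf_{\phi\in\mathcal F}\|f-\phi\|_\infty,$$
with all norms taken over $[0,1]^p$.

Logarithms are to base 2. For $W\ge16$ define
$$V=W^2D^2\log W,\qquad G=\max\Big\{2,\ \min\Big\{\frac{D}{\log W},\ \sqrt{\frac{\log\log W}{\log\log\log W}}\Big\}\Big\},\qquad \Psi=V\,\frac{G}{\log G}.\tag{2.1}$$
Here $V$ is the order of the VC dimension of ReLU networks of polynomially bounded depth, and $G/\log G$ is the factor that ReQU networks will gain. The positive constants $c,C,C_0$ may change from line to line. They depend only on $p$ and $s$ unless stated otherwise.

## 3. Main results

### 3.1. Capacity and approximation bounds

**Theorem 1 (VC dimension).** *For all $W,D\ge C_0$,*
$$\mathrm{VCdim}\,\mathcal F^{\sigma_2}(W,D)\ \ge\ c\,W^2D^2\log W\cdot\frac{G}{\log G}.$$

Consider first the range
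$$2\log W\le D\le \log W\sqrt{\frac{\log\log W}{\log\log\log W}}.\tag{3.1}$$
Here Theorem 1 and (1.2) give
$$\frac{c\,SD^2}{\log(D/\log W)}\le \mathrm{VCdim}\,\mathcal F^{\sigma_2}(W,D)\le C\,SD^2 .$$
So the quadratic term describes the VC dimension up to a factor $O(\log\log D)$. For every larger depth, Theorem 1 gives the lower bound $SD\log W\,(\log\log W)^{1/2-o(1)}$.

**Theorem 2 (Approximation).** *Let $W,D\ge C_0$ and $f\in C^s([0,1]^p)$. There is a network $\phi\in\mathcal F^{\sigma_2}(W,D)$, of class $C^s$ on $[0,1]^p$, such that*
$$\|\partial^\alpha(f-\phi)\|_\infty\le C\,\|f\|_{C^s}\,\Psi^{-(s-|\alpha|)/p}\qquad\text{for all }|\alpha|\le s.$$

These theorems locate the depth at which the two activations separate.

**Corollary 1 (Threshold).** *Fix $A\ge1$ and consider a sequence of pairs $(W,D)$ with $W\ge C_0$ and $C_0\le D\le W^A$. The following are equivalent.*

*(a) $D/\log W\to\infty$.*

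*(b) $\mathrm{VCdim}\,\mathcal F^{\sigma_2}(W,D)\big/\mathrm{VCdim}\,\mathcal F^{\sigma_1}(W,D)\to\infty$.*

*(c) $\mathrm{Err}_s(\mathcal F^{\sigma_2}(W,D))=o(V^{-s/p})$.*

*They imply that $\mathrm{Err}_s(\mathcal F^{\sigma_2}(W,D))\big/\mathrm{Err}_s(\mathcal F^{\sigma_1}(W,D))\to0$. For $s=1$ they are equivalent to it.*

The conclusion is not special to $\sigma_2$.

**Proposition 1.** *Let $\sigma$ be continuous and piecewise polynomial with finitely many pieces. Suppose that it is neither piecewise linear nor a polynomial. Then Theorem 1, the error bound of Theorem 2 for $\alpha=0$, and Corollary 1 hold with $\sigma$ in place of $\sigma_2$, with constants that also depend on $\sigma$.*

### 3.2. The number of oscillations

Take $p=1$, and let $\mathrm{Osc}(W,D)$ be the largest number of sign changes of a function in $\mathcal F^{\sigma_2}(W,D)$.

**Theorem 3.** *Let $\Gamma=\max\{2,D/\log W\}$. For $W,D\ge C_0$,*
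$$c\,D\log W\cdot\frac{G}{\log G}\ \le\ \log\mathrm{Osc}(W,D)\ \le\ C\,D\log W\cdot\frac{\Gamma}{\log\Gamma}.$$
*In particular, $\log\mathrm{Osc}(W,D)\asymp D^2/\log(D/\log W)$ in the range (3.1).*

The counting arguments of Telgarsky (2016) and Bartlett et al. (2019) give the weaker upper bound $O(D\log W+D^2)$. Theorem 3 shows that in the range (3.1) our decoder extracts the largest possible number of bits from one real number, up to a constant.

## 4. Stochastic error

A ReLU layer of width $W$ reads $O(\log W)$ bits from a stored number. A polynomial of degree $2^k$ can distinguish $2^k$ values, but a ReQU network needs about $k$ layers to reach that degree. Evaluating a new polynomial from scratch for each group of $k$ bits therefore gains nothing.

We avoid this cost by storing the bits in the exponent of a weight $\theta$. A short list of powers of $\theta$ is computed once. Removing bits that have been read multiplies each power by a known factor, so the list is quickly updated. It remains to read $k\gg\log W$ bits from at most $W$ powers, using few layers and at most $W$ gates per layer. The next two lemmas make this possible.

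Let $\mathcal P(e)$ be the set of integer partitions of $e\ge0$. The set $\mathcal P(0)$ consists of the empty partition.

**Lemma 1 (Two-direction separation; Frijio, 2026, Lemma 3.1).** *Let $e,e'\ge0$ and $T=2(e+e')$. There are real functions $F_0,\dots,F_T$ of $\alpha,\gamma\in\mathcal P(e)$ and $\beta,\delta\in\mathcal P(e')$ such that*
$$\mathbf 1\{\alpha=\gamma\}\,\mathbf 1\{\beta=\delta\}=\sum_{t=0}^TF_t(\alpha,\beta,\gamma,\delta),$$
*and each $F_t$ has the following two properties.*

*(i) As a matrix with rows $(\alpha,\beta)$ and columns $(\gamma,\delta)$, its rank is at most $(T+1)^2|\mathcal P(t)|$.*

*(ii) As a matrix with rows $(\alpha,\delta)$ and columns $(\gamma,\beta)$, its rank is at most $(T+1)^2|\mathcal P(T-t)|$.*

For $b=(b_0,\dots,b_{k-1})\in\{0,1\}^k$, write $[b]=\sum_jb_j2^j$. A function of $b$ is called *$r$-split* if it equals $\prod_{i=1}^r\varphi_i(b_{I_i})$ for some partition of the coordinates into sets $I_1,\dots,I_r$ of size $k/r$.

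**Lemma 2 (Splitting).** *Let $g\ge2$ be a power of two and put $K=g^{2g^2}$. Let $k\ge K^4$ be a multiple of $K^2$. For every $y>0$, the function $b\mapsto y^{[b]^2}$ on $\{0,1\}^k$ is a sum of at most $2^{27k/g}$ functions, each of which is $g^2$-split.*

Different terms may use different partitions. The number of factors depends only on $g$, and this is what makes the threshold in Corollary 1 sharp.

**Lemma 3 (Decoder).** *Let $W\ge16$ and $D\ge1$. There are an integer $B\ge cD\log W\cdot G/\log G$, real numbers $\theta_0<\theta_1<\dots<\theta_{2^B-1}$, and a ReQU network of width $CW$ and depth $CD$ that maps $(\theta_a,i)$ to the $i$th binary digit of $a$, for all integers $0\le a<2^B$ and $0\le i<B$.*

Applying one decoder to any of $W^2D$ stored weights gives the following result, from which Theorems 1 and 2 are derived.

**Theorem 4 (Storage).** *Let $W,D\ge C_0$ and $N\le c\Psi$. For any bits $\epsilon_0,\dots,\epsilon_{N-1}$ there is a univariate ReQU network $h$ of width $W$ and depth $D$ with $h(i)=\epsilon_i$ for $0\le i<N$.*

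We return to model (1.1). Let $\mathcal R(f)=\mathbb E\,\rho_\xi(Y-f(X,\xi))$, where $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$ and $\xi$ is uniform on $(0,1)$ and independent of $(X,Y)$. Let $\mathcal N$ consist of the networks $f\in\mathcal F^{\sigma_2}(W,D)$ with $0\le f\le2$ and $0\le\partial_\tau f\le1$ on $[0,1]^{d+1}$. Put $\mathcal N'=\{\partial_\tau f:f\in\mathcal N\}$.

**Corollary 2.** *For $W,D\ge C_0$, both $\mathrm{Pdim}(\mathcal N)$ and $\mathrm{Pdim}(\mathcal N')$ are at least $c\Psi$. Moreover, for every estimator $\hat f$ based on $n$ independent observations from (1.1), there are $f_0\in\mathcal N$ and a law of $X$ such that*
$$\mathbb E\{\mathcal R(\hat f)-\mathcal R(f_0)\}\ge c\min\{1,\Psi/n\}.$$

Thus neither of the two pseudo dimensions in the stochastic error bound of SJLHH obeys the ReLU bound.

## 5. Approximation error

A function in the unit ball of $C^s$ can be described to accuracy $N^{-s/p}$ by $O(N)$ bits (Kolmogorov and Tikhomirov, 1959). To prove Theorem 2, we store these bits by Theorem 4 and rebuild local polynomials from them. The multiscale organization follows ideas used for ReLU networks by Siegel (2023). The converse link between approximation and capacity is the following observation of Yarotsky (2017).

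**Lemma 4.** *Every class $\mathcal F$ satisfies $\mathrm{Err}_s(\mathcal F)\ge c\,\{1+\mathrm{VCdim}(\mathcal F)\}^{-s/p}$.*

Theorem 2 also bounds the approximation error for the penalized risk
$$\mathcal R^\lambda(f)=\mathcal R(f)+\lambda\,\mathbb E\max\{-\partial_\tau f(X,\xi),0\}.$$

**Corollary 3.** *Suppose that $\|f_0\|_{C^s}\le1$ and $W,D\ge C_0$. The network $\phi$ of Theorem 2 satisfies*
$$\mathcal R^\lambda(\phi)-\mathcal R^\lambda(f_0)\le C\big\{\Psi^{-s/(d+1)}+\lambda\Psi^{-(s-1)/(d+1)}\big\}.$$
*If $s\ge2$ and $\inf\partial_\tau f_0>0$, then for large $\Psi$ the quantile curves of $\phi$ do not cross, and the term containing $\lambda$ can be omitted.*

## 6. Conclusion

For polynomially bounded depth, a quadratic piece in the activation changes the order of the capacity and of the Lipschitz approximation error precisely when the depth is superlogarithmic in the width.

We have not determined the exact order of the VC dimension. In the range (3.1) a factor $\log(D/\log W)$ remains, since the upper bound of Theorem 3 is univariate. For much deeper networks, the ratio to the ReLU value lies between $(\log\log W)^{1/2-o(1)}$ and $O(D/\log W)$. The gain that we prove grows very slowly and uses extremely large weights, so it would not be visible in a numerical study. Its role is to settle which general bounds can be true.

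## Appendix A. Proofs of theorems, corollaries and lemmas

### Elementary networks

**Gates.** Put
$$H(x)=2\sigma_2(x)-4\sigma_2(x-\tfrac12)+2\sigma_2(x-1).$$
This function is nondecreasing, equals $0$ for $x\le0$, and equals $1$ for $x\ge1$. Also,
$$4xy=\sigma_2(x+y)+\sigma_2(-x-y)-\sigma_2(x-y)-\sigma_2(y-x).$$
We may therefore build layers from *gates* $A$, $AA'$, $H(A)$ and $\sigma_2(A)$, where $A$ and $A'$ are affine in the preceding layer. Each gate costs at most four neurons.

A value is carried forward by one gate per layer. A product of $r$ affine forms needs width $O(r)$ and depth $\lceil\log r\rceil$. For integers $x$ and $j$, we have $\mathbf 1\{x=j\}=H(x-j+1)-H(x-j)$.

**Division.** Let $u\ge1$, $w\ge2$ and $t\ge1$ be integers. A network of width $O(w)$ and depth $t$ returns $x\bmod u$ and $\lfloor x/u\rfloor$ for every real $x\in[0,uw^t)$ with $x\bmod u\le u-1$. This includes all integers in that interval.

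To see this, start from $\rho_0=x$ and put
$$\rho_l=\rho_{l-1}-uw^{t-l}\sum_{i=1}^{w-1}H(\rho_{l-1}-iuw^{t-l}+1),\qquad 1\le l\le t.$$
Inductively, $\rho_{l-1}-iuw^{t-l}$ is congruent to $x$ modulo $u$, so it lies outside $(-1,0)$. Each gate thus equals $\mathbf 1\{\rho_{l-1}\ge iuw^{t-l}\}$, and $\rho_l=x\bmod uw^{t-l}$. The quotient is $(x-\rho_t)/u$. Any function of the digit read in layer $l$ is affine in the gates of that layer.

**Table lookup.** Any $W^2D$ real numbers can be returned from their integer index by a network of width $O(W)$ and depth $O(D)$.

By two divisions, write the index as $(l,i,j)$ with $l<D$ and $i,j<W$. Compute all the indicators $\mathbf 1\{i=i'\}$ and $\mathbf 1\{j=j'\}$, and carry them forward together with $l$. For each $l'<D$ in turn, use $W$ product gates to form
$$\sum_{i'}\mathbf 1\{i=i'\}\sum_{j'}\vartheta_{l'i'j'}\mathbf 1\{j=j'\}=\vartheta_{l'ij},$$
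where $\vartheta$ is the table. Multiply by $\mathbf 1\{l=l'\}$ and add the result to an accumulator.

**Rescaling.** Let $\max\{16,\sqrt W\}\le W'\le W$ and $1\le D'\le D$. Then $\log W'\ge\frac12\log W$ and $G(W',D')\ge \frac{D'}{2D}G(W,D)$. On $[2,\infty)$ the function $x/\log x$ is within a constant factor of an increasing function. Hence
$$\Psi(W',D')\ge c\,(W'/W)^2(D'/D)^3\,\Psi(W,D).\tag{A.1}$$
In proving the theorems, it is therefore enough to construct networks of width $O(W)$ and depth $O(D)$.

### Proof of Lemma 1

We give a generating function form of Frijio's proof. If a partition $\pi$ has $m_h$ parts equal to $h$, put $|\pi|=\sum_hhm_h$, $u_\pi=\prod_hh^{m_h}m_h!$ and $a^\pi=\prod_ha_h^{m_h}$. Then
$$\exp\Big(\sum_{h\ge1}\frac{z^h}{h}a_hc_h\Big)=\sum_\pi\frac{z^{|\pi|}}{u_\pi}\,a^\pi c^\pi.\tag{A.2}$$

Let $a,b,c,d$ be four sequences of indeterminates, with all entries of index above $e+e'$ set to zero. Define
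$$\kappa_0=1-zxy,\qquad \kappa_1=1-z(x+y)+zxy,\qquad\kappa_2=1-(x+y)+zxy,$$
and the symmetric bilinear forms
$$\omega_l(a,c)=\sum_{i,j\ge1}a_ic_j\,[x^iy^j](-\log\kappa_l),\qquad l=0,1,2.$$
In this proof $\log$ is the formal natural logarithm. The coefficients of these forms are polynomials in $z$. Put
$$\Omega=\omega_0(a,c)+\omega_0(b,d)+\omega_1(a,d)+\omega_1(b,c)+\omega_2(a,b)+\omega_2(c,d).$$
Let the polynomial $\Lambda_{\alpha\beta\gamma\delta}(z)$ be the coefficient of $a^\alpha b^\beta c^\gamma d^\delta$ in $\exp\Omega$, and define
$$F_t=u_\alpha u_\beta\,[z^t]\Lambda_{\alpha\beta\gamma\delta}(z).$$
The factor $u_\alpha u_\beta$ affects neither of the two ranks.

*Symmetry.* The substitution $(x,y,z)\mapsto(zx,zy,1/z)$ fixes $\kappa_0$ and exchanges $\kappa_1$ and $\kappa_2$. Since $|\alpha|+|\beta|+|\gamma|+|\delta|=T$,
$$\Lambda_{\alpha\beta\gamma\delta}(z)=z^T\Lambda_{\alpha\delta\gamma\beta}(1/z).\tag{A.3}$$
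In particular, $\deg\Lambda\le T$.

*The sum.* At $z=1$ we have $\kappa_1=\kappa_2=(1-x)(1-y)$, so $\omega_1=\omega_2=0$. By (A.2),
$$u_\alpha u_\beta\,\Lambda_{\alpha\beta\gamma\delta}(1)=\mathbf 1\{\alpha=\gamma\}\mathbf 1\{\beta=\delta\}.$$
This is the asserted formula for $\sum_tF_t$.

*The ranks.* Let $\mu(x)=(1-x)/(1-zx)$. Direct expansion gives
$$1-zx\mu(y)=\frac{\kappa_1}{1-zy},\qquad 1-z\mu(x)\mu(y)=\frac{(1-z)\kappa_0}{(1-zx)(1-zy)}.$$
A factor that is free of $x$, or free of $y$, does not affect the coefficients of $x^iy^j$ with $i,j\ge1$ in the logarithm. Apply $-\log(1-zvv')=\sum_hz^hv^hv'^h/h$ with $v\in\{x,\mu(x)\}$ and $v'\in\{y,\mu(y)\}$. As formal series in $z$, this yields
$$\omega_0(a,c)+\omega_1(a,d)+\omega_1(b,c)+\omega_0(b,d)=\sum_{h\ge1}\frac{z^h}{h}\,\ell_h(a,b)\,\ell_h(c,d).$$
Here $\ell_h(a,b)=a_h+\sum_{i\ge1}b_i[x^i]\mu(x)^h$ has coefficients that are polynomials in $z$.

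By (A.2),
$$\Lambda_{\alpha\beta\gamma\delta}(z)=\sum_\pi\frac{z^{|\pi|}}{u_\pi}\,U_\pi(\alpha,\beta;z)\,U_\pi(\gamma,\delta;z),$$
where the polynomial $U_\pi(\alpha,\beta;z)$ is the coefficient of $a^\alpha b^\beta$ in $\ell(a,b)^\pi\exp\omega_2(a,b)$. Only partitions with $|\pi|\le t$ contribute to the coefficient of $z^t$. There are at most $(t+1)|\mathcal P(t)|$ of them, and each contributes at most $t+1$ matrices of rank one. This proves (i). The same argument applied to the right side of (A.3) proves (ii). $\square$

### Proof of Lemma 2

**Step 1: diagrams.** A *diagram* is a directed multigraph with $\nu$ edges for every ordered pair of vertices, loops included, where $\nu$ is even. It carries the following data.

- The $k$ bits of $b$ are divided equally among the vertices.
- Each edge has an integer weight $e\ge0$. Each of its two ends has its own label, ranging over $\mathcal P(e)$.
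- Each vertex has a *table*, which is a real function of its bits and of the labels of the ends at that vertex.

The *value* of the diagram is the function
$$b\mapsto\sum_{\text{labels}}\ \prod_{\text{edges}}\mathbf 1\{\text{the two labels agree}\}\prod_{\text{vertices}}\text{table}.$$

**Step 2: a diagram with value $y^{[b]^2}$.** Write $k=wK^2$, so that $w\ge K^2$. Expand
$$[b]=\sum_{0\le v,q<K}d_{vq}2^{w(v+Kq)},\qquad 0\le d_{vq}<2^w.$$
Vertex $v\in\{0,\dots,K-1\}$ receives the bits of $d_{v0},\dots,d_{v,K-1}$. Put $h_v(Z)=\sum_qd_{vq}Z^q$ and $h=\sum_v2^{wv}h_v$. Then $[b]=h(2^{wK})$. Lagrange interpolation of $h^2$ gives real numbers $\lambda_u$, independent of $b$, such that
$$[b]^2=\sum_{u=0}^{2K-1}\lambda_uh(u)^2.\tag{A.4}$$

Each $h_v(u)$ is a nonnegative integer below $2^w(2K)^K\le2^{2w}$. Such integers can be coded by elements of $\mathcal P(9w^2)$: take a subset of $\{2,\dots,2w+1\}$ and pad it with ones. Join $v$ to $v'$ by two edges of weight $9w^2$, intended to carry $h_v(2v')$ and $h_v(2v'+1)$.

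The table at $v$ is zero unless its outgoing labels code the intended values and its incoming labels are valid codes. Otherwise it equals
$$y^{\lambda_{2v}h(2v)^2+\lambda_{2v+1}h(2v+1)^2},$$
with $h(2v)$ and $h(2v+1)$ computed from the incoming labels. For each $b$ exactly one labelling contributes. By (A.4), the value is $y^{[b]^2}$.

This diagram has $M_0=2K^2$ edges and total weight $E_0=18K^2w^2$. Thus $M_0E_0=36k^2$.

**Step 3: one reduction.** Suppose that a diagram has $q^2$ vertices with $q$ even, $M$ edges, and total weight at most $E_0$. We claim that its value is the sum of the values of at most $(2E_0+1)^{3M/2}$ diagrams, each with $q$ vertices, $M/2$ edges, and total weight at most $E_0$.

Arrange the vertices in a $q\times q$ array, and number each family of parallel edges from $1$ to $\nu$. Pair edge number $2m-1$ from $(i,j)$ to $(i',j')$ with edge number $2m$ from $(i,j')$ to $(i',j)$. Every edge lies in exactly one pair.

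Call the end labels of the first edge $\alpha,\gamma$, and those of the second $\beta,\delta$. Then $\alpha,\beta$ lie in row $i$ and $\gamma,\delta$ in row $i'$. Also, $\alpha,\delta$ lie in column $j$ and $\gamma,\beta$ in column $j'$.

Apply Lemma 1 to every pair $\eta$, and fix an index $t_\eta\in\{0,\dots,T_\eta\}$ for each. Since $\sum_\eta T_\eta\le2E_0$, at least one of $\sum_\eta t_\eta$ and $\sum_\eta(T_\eta-t_\eta)$ is at most $E_0$.

Suppose that the first is. By (i), $F_{t_\eta}$ is a sum of at most $(2E_0+1)^2$ functions of the form
$$\sum_{\pi\in\mathcal P(t_\eta)}L_\pi(\alpha,\beta)L'_\pi(\gamma,\delta).$$
Fix one such function for each pair. Merge each row into one vertex, and replace the pair $\eta$ by an edge from $i$ to $i'$ of weight $t_\eta$, labelled by $\pi$. The table of a row is the product of its old tables and of its factors $L$ and $L'$, summed over the old labels in that row. Each old label now occurs in only one row, so this diagram has the value of the chosen term.

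If the second sum is at most $E_0$, use (ii) and merge columns in the same way. In both cases the new multiplicity is $\nu q^2/2$, which is even. We made at most $(2E_0+1)^3$ choices for each of the $M/2$ pairs. This proves the claim.

**Step 4: counting.** Apply Step 3 a total of $2\log g$ times. The number of vertices falls from $K=(g^2)^{g^2}$ to $g^2$, and the number of edges falls to $M_0/g^2$.

We have $2E_0+1\le w^4$ and $w/\log w\ge\sqrt w\ge K\ge24g$. So the number of final diagrams is at most
$$(2E_0+1)^{3M_0}\le 2^{24k(\log w)/w}\le2^{k/g}.$$
In a final diagram, fixing one label per edge leaves a $g^2$-split function. By Fact 4 and the Cauchy–Schwarz inequality, the number of such labellings is at most
$$\exp\big(3\sqrt{M_0E_0}/g\big)=\exp(18k/g)\le2^{26k/g}.$$
Multiplying the two counts finishes the proof. $\square$

### Proof of Lemma 3

Let $G_0$ be a large absolute constant.

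**The case $G\le G_0$.** Put $k=\lfloor\log W\rfloor$, $B=kD$ and $\theta_a=a$. The division network with $u=1$, $w=2^k$ and $t=D$ exposes $k$ bits of $a$ in each layer. Multiply each bit by the indicator that its position is $i$, and accumulate these products.

From now on let $G>G_0$. Then $W$ is large and $D\ge G\log W$.

**Step 1: parameters.** Let $g$ be the largest power of two not exceeding $G/8$. Put $r=g^2$ and $K=g^{2g^2}$. By (2.1),
$$\log K^4=8g^2\log g\le\tfrac18G^2\log G\le\tfrac1{16}\log\log W.$$
Let $k$ be the largest multiple of $K^2$ not exceeding $g\log W/60$. Then
$$K^4\le \frac{g\log W}{120}\le k\le D,$$
so Lemma 2 applies. Put $R=\lfloor D/\log g\rfloor$ and $B=kR$. This gives $B\ge cD\log W\cdot G/\log G$.

**Step 2: encoding.** Write $a=\sum_{l=1}^Ra_l2^{k(R-l)}$ with $0\le a_l<2^k$. Put
$$\kappa=2^{k+2},\qquad Q_l=25^{\kappa^{R-l}},\qquad X_l=\prod_{m=l}^RQ_m^{2a_m},\qquad\theta_a=X_1.$$
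The numbers $\theta_a$ increase with $a$. Moreover $X_l=Q_l^{2(a_l+\varepsilon_l)}$, where
$$0\le\varepsilon_l=\sum_{m>l}a_m\kappa^{l-m}\le\frac{2^k-1}{\kappa-1}\le\frac14.$$

**Step 3: polynomials that read $a_l$.** For $0\le j<k$ define
$$P_{lj}(X)=\sum_{b\in\{0,1\}^k}(2b_j-1)\,Q_l^{-[b]^2}X^{[b]}.$$
At $X=X_l$, the term with $[b]=a_l$ has absolute value $Q_l^{a_l^2+2a_l\varepsilon_l}\ge1$. Relative to it, the term with $[b]=a_l+h$, $h\ne0$, has absolute value
$$Q_l^{-h^2+2h\varepsilon_l}\le Q_l^{-|h|/2}\le5^{-|h|}.$$
These ratios sum to at most $1/2$. Therefore $|P_{lj}(X_l)|\ge1/2$, and
$$H\big(P_{lj}(X_l)+\tfrac12\big)=\text{the $j$th bit of }a_l.\tag{A.5}$$

Let $\mathcal E$ be the set of integers in $[0,2^k)$ with at most $k/r$ ones in their binary expansion. Then
$$|\mathcal E|\le(3r)^{k/r}\le2^{2k/g}.$$
Apply Lemma 2 with $y=1/Q_l$. The factor $(2b_j-1)X^{[b]}$ is a product of functions of single bits. So for each split term, the sum over $b$ factors into $r$ sums, each over $k/r$ bits.

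It follows that $P_{lj}$ is a sum of at most $2^{27k/g}$ products of $r$ linear forms in the powers $(X^e)_{e\in\mathcal E}$. The coefficients of these forms do not depend on $a$.

**Step 4: the network.** First compute $(X_1^e)_{e\in\mathcal E}$ by repeated squaring. Layer $m$ holds $X_1^{2^m}$ and the numbers $X_1^{e\bmod2^m}$, $e\in\mathcal E$. This takes $k\le D$ layers.

Round $l$ starts from $(X_l^e)_{e\in\mathcal E}$ and has three parts.

1. Evaluate all the $P_{lj}(X_l)$ in $\log r$ layers, and obtain the bits of $a_l$ by (A.5). Multiply each bit by the indicator that its position in $a$ is $i$, and add these products to an accumulator.

2. Divide the bits of $a_l$ into $r$ groups of $k/r$ bits. For each group and each possible pattern, compute the indicator that the group equals the pattern. This indicator is $H(1-\Delta)$, where the Hamming distance $\Delta$ to the pattern is affine in the bits.

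3. For each $e\in\mathcal E$, form $X_{l+1}^e=X_l^e\,Q_l^{-2ea_l}$. The second factor is a product of $r$ functions of one group each, and each of these is linear in the indicators from part 2. So this is a product of $r+1$ affine forms.

Each round has depth $O(\log g)$, and the total depth is $O(k+R\log g)=O(D)$. Since $r\le k\le2^{k/g}$, the width is
$$O\big(kr2^{27k/g}+r2^{k/r}+r|\mathcal E|\big)=O(2^{29k/g})=O(\sqrt W).$$
After round $R$, the accumulator holds the required bit. $\square$

### Proof of Theorems 4 and 1

Take $B$ from Lemma 3. Divide $W^2DB\ge c\Psi$ given bits into $W^2D$ words of $B$ bits, and store $\theta_a$ for each word $a$.

On input $i$, compute $\lfloor i/B\rfloor$ and $i\bmod B$. This takes width $O(W)$ and depth $O(D)$, because $W^2D\le W^{D+2}$. Look up the stored number indexed by the quotient, and pass it to the decoder together with the remainder. Theorem 4 follows from (A.1).

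The networks $x\mapsto h(Nx_1)-\frac12$ shatter the points $(i/N,0,\dots,0)$, $0\le i<N$. This proves Theorem 1. $\square$

### Proof of Theorem 2

By scaling, assume that $\|f\|_{C^s}\le1$.

**Step 1: coding.** For $j\ge0$ and $v\in\{0,\dots,2^j\}^p$, define
$$P_{j,v}(x)=2^{-js}\sum_{|\alpha|<s}\Big\lfloor\frac{2^{j(s-|\alpha|)}\,\partial^\alpha f(2^{-j}v)}{\alpha!}\Big\rfloor(2^jx-v)^\alpha.$$
By Taylor's theorem, for $x\in[0,1]^p$ with $|2^jx-v|_\infty\le1$,
$$|\partial^\alpha(f-P_{j,v})(x)|\le C2^{-j(s-|\alpha|)},\qquad|\alpha|\le s.\tag{A.6}$$

Put $\Delta_{0,v}=P_{0,v}$, and $\Delta_{j,v}=P_{j,v}-P_{j-1,\lfloor v/2\rfloor}$ for $j\ge1$. We have $2^{j-1}x-\lfloor v/2\rfloor=(2^jx-v+\eta)/2$ for some $\eta\in\{0,1\}^p$. Hence
$$\Delta_{j,v}(x)=2^{-js}\sum_{|\alpha|<s}m_{j,v,\alpha}(2^jx-v)^\alpha$$
with integer coefficients. Evaluating (A.6) at $x=2^{-j}v$, for levels $j$ and $j-1$, gives $|m_{j,v,\alpha}|\le C$. For $j=0$ this bound is immediate. So level $j$ is described by $O(1)$ strings of at most $2^{(j+1)p}$ bits.

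**Step 2: recovering the local polynomials.** For a small constant $c_1$, let $J$ be the largest integer with $2^{(J+1)p}\le c_1\Psi$. Then $J\le C\log(WD)$, and
$$P_{J,v}=\sum_{i=0}^J\Delta_{J-i,\lfloor v/2^i\rfloor}.$$
To the $i$th summand allot
$$(W_i,D_i)=\begin{cases}(\lceil W/(i+1)^2\rceil,\ D)&\text{if }W\ge D,\\ (W,\ \lceil D/(i+1)^2\rceil)&\text{if }W<D.\end{cases}$$
For large $C_0$ we have $W_i\ge\sqrt W$ and $D_i\ge\sqrt D$. By (A.1),
$$\Psi(W_i,D_i)\ge c(i+1)^{-6}\Psi\ge c'2^{-i}\Psi.$$

If $c_1$ is small, Theorem 4 stores each string of level $J-i$ in width $W_i$ and depth $D_i$. Its index is an affine function of $\lfloor v/2^i\rfloor$. The divisions that produce this vector fit in width $O(W_i)$ and depth $O(D_i)$, because $2^{J-i}\le\Psi(W_i,D_i)\le W_i^{CD_i}$. A bounded number of further gates evaluates the summand.

Place these networks in parallel if $W\ge D$, and in series with an accumulator otherwise. We obtain a network $\mathsf P$ of width $O(W)$ and depth $O(D)$ such that $\mathsf P(v,x)=P_{J,v}(x)$ for all $v\in\{0,\dots,2^J\}^p$.

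**Step 3: gluing.** Fix a piecewise polynomial $\psi\in C^s(\mathbb R)$, supported on $[-1,1]$, with $\sum_{v\in\mathbb Z}\psi(\cdot-v)=1$. Put
$$\phi(x)=\sum_{v\in\{0,\dots,2^J\}^p}P_{J,v}(x)\prod_{l=1}^p\psi(2^Jx_l-v_l).\tag{A.7}$$
By (A.6) and the Leibniz rule, $\|\partial^\alpha(f-\phi)\|_\infty\le C2^{-J(s-|\alpha|)}$. This is the required bound.

**Step 4: exact representation of (A.7).** Let $\chi=\psi(\cdot-1)+\psi+\psi(\cdot+1)$. It equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Both $\psi$ and $\chi$ are finite sums of terms $\sigma_2(y-t_i)q_i(y)$ with polynomial $q_i$. They are therefore ReQU networks of bounded size.

Fix a residue $e\in\{0,\dots,7\}$. For $y\in[0,2^J]$, write $y=v+t$ with $v\equiv e\pmod8$ and $-4\le t<4$. Let $\mathrm{rem}$ be the remainder output of the division network with $u=8$, and put
$$t_1=\mathrm{rem}(y-e+12)-4,\qquad t_2=\mathrm{rem}(y-e+11)-3.$$
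Then $t_1=t$ when $t\le3$, and $t_2=t$ when $t\ge-3$. Checking the cases $t<-3$, $|t|\le3$ and $t>3$ shows that $\psi(t_1)\chi(t_2)=\psi(t)$ for every $y$. Whenever this number is nonzero, $y-t_1=v\in\{0,\dots,2^J\}$.

Do this in each coordinate $y=2^Jx_l$, and feed the numbers $y-t_1$ to $\mathsf P$. Multiply the output by the $p$ factors $\psi(t_1)\chi(t_2)$. The sum over the $8^p$ residue vectors equals (A.7) on the whole cube. It has width $O(W)$ and depth $O(D)$, so (A.1) completes the proof. $\square$

### Proof of Theorem 3

For the lower bound, fix the second input of the decoder so that it returns the least significant bit, and subtract $1/2$. The result alternates in sign along $\theta_0<\dots<\theta_{2^B-1}$. Now apply (A.1).

The upper bound uses Wronskians, in the spirit of Koiran, Portier and Tavenas (2015). Put $j=\lceil\frac12\log\Gamma\rceil$. Divide the hidden layers into $\lceil D/j\rceil\le2D/j$ consecutive blocks of at most $j$ layers.

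Consider a block of $j'\le j$ layers, and an interval on which the inputs of the block are polynomials. Let $E$ be the span of the products of at most $2^{j'}$ of these inputs. Its dimension is $M\le(W+1)^{2^j}$, and its elements have degree at most $2^D$.

Take a basis $e_1,\dots,e_M$ of $E$. For each $i$, the Wronskian of $e_1,\dots,e_i$ is a nonzero polynomial of degree at most $i2^D$. The zeros of these Wronskians cut the interval into at most $M^22^D+1$ open intervals. By Fact 3, a nonzero element of $E$ has at most $M-1$ zeros on each of them.

Now pass through the block one layer at a time. On an interval where the earlier preactivations of the block have constant signs, every preactivation of the next layer belongs to $E$. That layer therefore cuts the interval into at most $WM$ parts.

So the block multiplies the number of intervals by at most $(M^22^D+1)(WM)^j$. The logarithm of this factor is at most
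$$D+1+j\log W+(j+2)2^j\log(W+1)\le C\,\Gamma\log W.$$
On each final interval, the output is a polynomial of degree at most $2^D$. Summing the logarithms over the blocks proves the bound. $\square$

### Proof of Lemma 4

Let $q$ be the least integer with $q^p>\mathrm{VCdim}(\mathcal F)$. Divide $[0,1]^p$ into $q^p$ equal cubes. Some sign pattern on their centres is not realized by $\mathcal F$. Place smooth bumps of height $\pm cq^{-s}$ with these signs in the cubes. For small $c$ their sum $f$ has $\|f\|_{C^s}\le1$. Every $\phi\in\mathcal F$ differs from $f$ by at least $cq^{-s}$ at some centre. $\square$

### Proof of Corollary 1

Constants may now depend on $A$. Facts 1 and 2 and Lemma 4 give
$$\mathrm{VCdim}\,\mathcal F^{\sigma_1}\asymp V,\qquad\mathrm{Err}_s(\mathcal F^{\sigma_1})\ge cV^{-s/p},\qquad\mathrm{Err}_1(\mathcal F^{\sigma_1})\asymp V^{-1/p}.$$

Under (a), the condition $D\le W^A$ forces $W\to\infty$, and hence $G\to\infty$. Theorems 1 and 2 then give (b), (c) and the statement about the ratio of errors.

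If (a) fails, then $D=O(\log W)$ along a subsequence. There Fact 1 gives $\mathrm{VCdim}\,\mathcal F^{\sigma_2}=O(V)$, and Lemma 4 gives $\mathrm{Err}_s(\mathcal F^{\sigma_2})\ge cV^{-s/p}$. So (b) and (c) fail, and for $s=1$ the ratio of errors does not tend to zero. $\square$

### Proof of Proposition 1

We use difference quotients, as in Zhang, Lu and Zhao (2024). Let $\mathcal A_m$ be the closure, under locally uniform convergence, of the univariate $\sigma$-networks with one hidden layer of $m$ neurons.

Some piece of $\sigma$ contains a point where $\sigma'\sigma''\ne0$. First and second difference quotients at that point show that $x\in\mathcal A_1$ and $x^2\in\mathcal A_2$.

Take a point $x_0$ where two different polynomial pieces meet. Let $m\ge1$ be the least order at which the one-sided derivatives differ. Near $x_0$, the function $\sigma^{(m-1)}$ is a uniform limit of difference quotients with $m$ terms. Also, as $\epsilon\downarrow0$,
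$$\frac{\sigma^{(m-1)}(x_0+\epsilon x)-\sigma^{(m-1)}(x_0)}{\epsilon}\to ax+b\,\sigma_1(x)$$
locally uniformly, with $b\ne0$. Hence $\sigma_1\in\mathcal A_{m+1}$.

Compose this with the square, and replace every ReQU neuron by the result. Each network in $\mathcal F^{\sigma_2}(W,D)$ is then a locally uniform limit of networks in $\mathcal F^\sigma((m+1)W,2D)$. Together with (A.1), this transfers both the shattering, which has margin $1/2$, and the uniform error bound. Fact 1 applies to $\sigma$, so the proof of Corollary 1 is unchanged. $\square$

### Proof of Corollary 2

By Theorem 4 and (A.1), there is an integer $N\ge c\Psi$ for which the following networks fit in width $W$ and depth $D$. Given $N$ bits, let $h$ store them and put $\bar h(x)=H(h(Nx_1))\in[0,1]$. Both $\tau\bar h(x)$ and $\bar h(x)+\tau$ belong to $\mathcal N$.

Put $x^{(i)}=(i/N,0,\dots,0)$. The functions $\tau\bar h(x)$ shatter the points $(x^{(i)},1/2)$, and so do their $\tau$-derivatives. This gives the pseudo dimension bounds.

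For the risk bound, take $f_0=\bar h(x)+\tau$ with independent fair bits. Let $m=\min\{N-1,n\}$. Let $X$ equal each of $x^{(1)},\dots,x^{(m)}$ with probability $1/(2n)$, and $x^{(0)}$ otherwise. Each of the $m$ points is missing from the sample with probability at least $1/2$.

At a missing point, the predictive law of $Y$ is uniform on $(0,2)$, while the true law is uniform on an interval of length one. For a uniform law on an interval of length $\ell$, the least expected check loss is $\ell\tau(1-\tau)/2$. The posterior expected excess loss at that point is therefore at least
$$\int_0^1\frac{\tau(1-\tau)}2\,d\tau=\frac1{12}.$$
The excess loss at every other point is nonnegative. So the Bayes excess risk is at least $m/(48n)$. $\square$

### Proof of Corollary 3

The check loss and the positive part are 1-Lipschitz. Hence
$$\mathcal R^\lambda(\phi)-\mathcal R^\lambda(f_0)\le\|\phi-f_0\|_\infty+\lambda\|\partial_\tau(\phi-f_0)\|_\infty,$$
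and Theorem 2 applies. Once the last norm is below $\inf\partial_\tau f_0$, we have $\partial_\tau\phi>0$ and the penalty vanishes. $\square$

## Appendix B. Supporting results

**Fact 1** (Bartlett et al., 2019, main upper bound). Let $\sigma$ be piecewise polynomial with a fixed number of pieces, each of degree at most $\delta\ge1$. A network with $S$ parameters, $U$ units and $L$ layers has VC dimension $O(SL\log U+SL^2\log\delta)$. In particular,
$$\mathrm{VCdim}\,\mathcal F^{\sigma_1}(W,D)\le CW^2D^2\log(WD),\qquad\mathrm{VCdim}\,\mathcal F^{\sigma}(W,D)\le C_\sigma V\Big(1+\frac D{\log W}\Big).$$

**Fact 2** (Shen, Yang and Zhang, 2022, Theorem 1.1). Let $f$ be 1-Lipschitz on $[0,1]^p$, and let $N,L$ be positive integers. Some ReLU network of width $O(N)$ and depth $O(L)$ approximates $f$ uniformly with error $O(\{N^2L^2\log(N+2)\}^{-1/p})$. The constants depend only on $p$.

**Fact 3** (Karlin and Studden, 1966, Chapter XI). Let $e_1,\dots,e_M$ be smooth on an interval. Suppose that for each $i\le M$ the Wronskian of $e_1,\dots,e_i$ has no zero there. Then every nontrivial linear combination of $e_1,\dots,e_M$ has at most $M-1$ zeros in the interval.

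**Fact 4** (Apostol, 1976, Theorem 14.5). For every $e\ge0$, we have $|\mathcal P(e)|\le\exp(\pi\sqrt{2e/3})\le\exp(3\sqrt e)$.
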